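\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title[Sharp step-size thresholds]{Sharp Step-Size Thresholds for Objectives of Polynomial Growth on Manifolds with Lower Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a Hadamard manifold with lower bounded curvature, the subgradient method with non-summable diminishing steps is known to converge in value when its iterates are bounded, for example when a minimizer exists and the steps are square-summable. We prove a criterion that contains these cases and allows unbounded iterates. For convex objectives with growth of order $p\ge1$ and steps of order $k^{-\gamma}$, it gives exact thresholds. Convergence $f(x^k)\to\min f$ is guaranteed if and only if $\gamma>p/(2p+1)$. For a bounded solution set $S$, convergence $d(x^k,S)\to0$ is guaranteed if and only if $\gamma>(p-1)/(2p-1)$. For Lipschitz objectives, every $\gamma>1/3$ gives $f(x^k)\to\inf f$, even without a minimizer. For $p/(2p+1)<\gamma<1/2$, we show that the worst-case rate of the last iterate is $k^{p-(2p+1)\gamma}$. The matching examples are constructed in four-dimensional hyperbolic space.
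\end{abstract}

\maketitle

\section{Introduction}

To minimize a nonsmooth convex function $f$ on $\R^n$, Shor's subgradient method moves from $x^k$ a prescribed distance $\lambda_k>0$ against a subgradient. The classical requirement on the steps is
\begin{equation}\label{eq:steps}
\lim_{k\to\infty}\lambda_k=0,\qquad \sum_k\lambda_k=\infty .
\end{equation}
Under \eqref{eq:steps}, Shepilov \cite{Shepilov} proved that the iterates approach the solution set $S\neq\emptyset$ in several situations, including those in which $S$ or $\{x^k\}$ is bounded.

Ferreira and Oliveira \cite{FO} carried the method to manifolds of nonnegative curvature. For curvature bounded below, Wang \cite{Wang} and Ferreira, Louzeiro and Prudente \cite{FLP} proved convergence with square-summable steps. Complexity bounds for averaged iterates were given by Zhang and Sra \cite{ZS} on bounded domains, and by Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} for a constant step tuned to keep the iterates in a ball.

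The closest work to ours is that of Bento, Cruz Neto, Lopes and Melo \cite{BCLM}, who study \eqref{eq:steps} on Hadamard manifolds with lower bounded curvature. They prove that bounded iterates satisfy $d(x^k,S)\to0$, with finite termination if $\operatorname{int}S\neq\emptyset$ \cite[Theorems 3.4 and 3.5]{BCLM}. For bounded $S\ne\emptyset$ they prove an alternative: either $d(x^k,S)\to0$ or the iterates escape to infinity \cite[Corollary 3.8]{BCLM}. Their only condition on the data that ensures boundedness is $\sum\lambda_k^2<\infty$, with $S\neq\emptyset$.

We determine how far one can go beyond square-summability. The answer depends on the growth of the objective. Say that $f$ has \emph{order} $p\ge1$ if $f(x)\le C(1+d(x,o))^p$ for some constant $C$, some point $o$ and all $x$. Order $1$ means Lipschitz, and sums or maxima of finitely many squared distances have order $2$. Put
\[
f^*=\inf f,\qquad Q_k=1+\sum_{j<k}\lambda_j^2 .
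\]
For $f$ of order $p$ and steps satisfying \eqref{eq:steps}, we prove the following.
\begin{enumerate}
\item[a.] If $\lambda_kQ_k^p\to0$, and $S\neq\emptyset$ or $p=1$, then $f(x^k)\to f^*$.
\item[b.] If $\lambda_kQ_k^{p-1}\to0$ and $S$ is nonempty and bounded, then $d(x^k,S)\to0$, with finite termination if $\operatorname{int}S\ne\emptyset$.
\item[c.] If $\lambda_kQ_k^{p-1}\log k\to0$ and the curvature also has a negative upper bound, then $\liminf f(x^k)=f^*$, with no assumption on $S$.
\item[d.] If $S\neq\emptyset$ and $\lambda_k\asymp k^{-\gamma}$ with $0<\gamma<1/2$, then $f(x^k)-f^*=O(k^{p-(2p+1)\gamma})$.
\end{enumerate}
Items a and b follow from Theorem \ref{thm:criterion}, a criterion for arbitrary convex functions that also covers the bounded and square-summable cases of \cite{BCLM}.

Theorem \ref{thm:sharp} shows that these results are sharp in $\HH^4$. The conclusion of a can fail for $\lambda_k=k^{-p/(2p+1)}$. That of b can fail for $\lambda_k=k^{-(p-1)/(2p-1)}$ when $p>1$, and that of c for $\lambda_k=1/\log k$ when $p=1$. The rate in d is attained whenever it tends to zero. In particular, the escape allowed by \cite[Corollary 3.8]{BCLM} does occur, so Shepilov's theorem for bounded $S$ needs an additional hypothesis in negative curvature.

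Our convergence proofs combine a last-exit argument, as in \cite{BCLM}, with the moving reference point of Zamani and Glineur \cite{ZG}; see also Liu and Zhou \cite{LZ}. The examples use distances to half-spaces, which also appear in the oracle lower bounds of Criscitiello and Boumal \cite{CB}. Their main ingredient, which we believe to be new, is a convex function that steers the iterates along a prescribed curve.

Section \ref{sec:pre} recalls the comparison inequalities and constructs this function. Section \ref{sec:method} contains the convergence analysis and the proof of sharpness. Section \ref{sec:con} describes what remains open.

\section{Preliminaries}\label{sec:pre}

Let $M$ be a finite-dimensional Hadamard manifold. Its distance $d$ is convex on $M\times M$. Every point $x$ has a unique nearest point $z$ in a nonempty closed convex set, and the angle at $z$ between $x\neq z$ and any other point of the set is at least $\pi/2$; see \cite[Chapter II.2]{BH}. We write $a\asymp b$ when $a/b$ stays between two positive constants.

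\begin{proposition}[Comparison inequalities]\label{prop:cos}
Consider a geodesic triangle in $M$ with sides $a,b,c$ and angle $\alpha$ opposite to $a$.
\begin{itemize}
\item[(i)] If $\sec_M\ge-\kappa^2$, then $a^2\le c^2+(1+\kappa c)b^2-2bc\cos\alpha$.
\item[(ii)] If $\sec_M\le-1$, then $\cosh a\ge\cosh b\cosh c-\sinh b\sinh c\cos\alpha$.
\end{itemize}
\end{proposition}

Item (i) is \cite[Lemma 6]{ZS} together with $t/\tanh t\le1+t$. Item (ii) is classical; see \cite[Proposition 2.1]{BCLM}.

\subsection{Convex Analysis}

A function $f\colon M\to\R$ is convex if it is convex along geodesics. Its subdifferential $\partial f(x)$ consists of the vectors $g\in T_xM$ such that
\begin{equation}\label{eq:sub}
f(x')\ge f(x)+\langle g,\exp_x^{-1}x'\rangle,\qquad x'\in M .
\end{equation}
Convex functions are continuous. Their subdifferentials are nonempty and are uniformly bounded on bounded sets.

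\begin{lemma}\label{lem:growth}
If $f$ is convex of order $p$, then $\|g\|=O((1+d(x,o))^{p-1})$ for $g\in\partial f(x)$.
\end{lemma}

\begin{proof}
Let $g\neq0$, $R=1+d(x,o)$ and $x'=\exp_x(Rg/\|g\|)$. Then $R\|g\|\le f(x')-f(x)$. Moreover $f(x')\le C(2R)^p$, and $f(x)\ge-C'R$ by \eqref{eq:sub} at $o$.
\end{proof}

The rest of this section is needed only in Section \ref{sec:sharp}. A point $x$ of the hyperboloid $\HH^4\subset\R^{1,2}\times\mathbb C$ has the form $(\varsigma z,y)$, where $z\in\HH^2$, $y=y_1+iy_2\in\mathbb C$ and $\varsigma=\sqrt{1+|y|^2}=\cosh d(x,\HH^2)$. We write $x=(z,y)$. The metric is
\begin{equation}\label{eq:metric}
\varsigma^2g_{\HH^2}+|dy|^2-d\varsigma^2 .
\end{equation}
A unit-speed geodesic satisfies $x''=x$ in the ambient space. Along it, therefore,
\begin{equation}\label{eq:geo}
y''=y,\qquad \nabla_{z'}z'=-2(\varsigma'/\varsigma)z',\qquad \|z'\|\le1,\qquad|\varsigma'|\le\varsigma .
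\end{equation}
Let $\omega=e^{2\pi i/3}$, let $y_1^\pm$ be the positive and negative parts of $y_1$, and set
\[
q(y)=(y_1^+)^2+\tfrac14(y_1^-)^2+\tfrac12\bigl(y_2-y_1/\sqrt3\bigr)^2,\qquad
P(y)=\max_{l=0,1,2}q(\omega^ly).
\]

\begin{lemma}\label{lem:convex}
There is $\delta\in(0,1)$ such that $P(e^{\zeta(z)}y)$ is convex on $\HH^4$ whenever $\zeta\colon\HH^2\to\mathbb C$ is $C^2$ and its differential and Hessian have norm at most $\delta$.
\end{lemma}

\begin{proof}
Along a unit-speed geodesic put $Z=\omega^le^{\zeta(z)}y$ and $m=(\zeta\circ z)'$. By \eqref{eq:geo}, $|m|\le\delta$, $|m'|\le3\delta$ and
\[
Z''=Z+2mZ'+(m'-m^2)Z .
\]
The function $q$ is $C^1$ and is a positive definite quadratic form on each half-plane $\pm y_1\ge0$. Hence $\nabla q$ is Lipschitz and strongly monotone, and $\langle\nabla q(Z),Z\rangle=2q(Z)$. Thus $(q\circ Z)'$ is locally Lipschitz and, almost everywhere,
\[
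(q\circ Z)''\ge c\,(|Z'|^2+|Z|^2)-C\delta|Z|(|Z'|+|Z|)
\]
with absolute constants $c,C>0$. This is nonnegative for small $\delta$. Take the maximum over $l$.
\end{proof}

Fix $\varrho>0$ with $(\cosh\varrho)^{2\delta/3}\ge\max_{|y|=1}P/\min_{|y|=1}P$, and put
\[
\Lambda=2e\sinh\varrho,\qquad \eps_0=\min\{1/100,1/\Lambda\}.
\]
Identify $\HH^2$ with the upper half-plane, $z=z_1+iz_2$, with base point $o=i\in\HH^2\subset\HH^4$. A \emph{profile} is a $C^2$ function $\varphi\colon\R\to(0,\infty)$ with $|\varphi'|\le\eps_0$ and $|\varphi\varphi''|\le1$. Its graph is the curve that the iterates will follow. Define
\[
r(z)=\int_0^{z_1}\frac{d\xi}{\varphi(\xi)},\qquad t(z)=\log\frac{z_2}{\varphi(z_1)},\qquad \vartheta=r-t^2 .
\]
In the orthonormal frame $(z_2\partial_{z_1},z_2\partial_{z_2})$,
\begin{equation}\label{eq:rt}
\grad r=(e^t,0),\qquad\grad t=(-e^t\varphi',1).
\end{equation}
This frame has bounded covariant derivatives, and $z_2\partial_{z_1}\varphi'=e^t\varphi\varphi''$. So the gradients and Hessians of $r$ and $t$ are bounded wherever $t$ is bounded, uniformly in the profile.

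Fix $\Theta\in C_c^\infty(\R^2)$ equal to $1$ on $[-\Lambda,\Lambda]\times[-2,2]$, and set
\[
\vartheta_R=R+\Theta(r-R,t)(\vartheta-R),\qquad R\in\R.
\]
Here $\vartheta_R-R$ is a fixed compactly supported function of $(r-R,t)$. We can therefore fix $\beta>0$, independent of $R$ and $\varphi$, such that the gradient and Hessian of $\beta\vartheta_R$ have norm at most $\delta/3$. For $\mu>0$ put
\[
W(z)=\bigl(1+3\mu/\delta+\log\cosh d(z,o)\bigr)^\mu,\qquad
\psi(z,y)=W(z)\,P(e^{i\beta\vartheta(z)}y).
\]
The gradient and Hessian of $\log\cosh d(\cdot,o)$ have norm at most $1$. Those of $\frac12\log W$ thus have norm at most $\delta/3$, and $\grad\log W$ tends to zero at infinity.

The function $\psi$ need not be convex. Nevertheless, its gradients near the curve are subgradients of a convex function of controlled growth.

\begin{proposition}\label{prop:extend}
Let $x^k=(z^k,y^k)$ be points at which $\psi$ is differentiable, with $|t(z^k)|\le1$ and
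\[
L_k:=\|\grad\psi(x^k)\|=O\bigl((1+d(z^k,o))^{p-1}\bigr).
\]
Then there is a convex function $\phi\ge0$ of order $p$ on $\HH^4$ such that $\phi(o)=0$ and $\grad\psi(x^k)\in\partial\phi(x^k)$ for all $k$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:convex}, the functions
\[
\psi_k(z,y)=W(z)\,(\cosh d(z,z^k))^{-2\delta/3}\,P\bigl(e^{i\beta\vartheta_{r(z^k)}(z)}y\bigr)
\]
are convex. At $x^k$, the functions $\psi_k$ and $\psi$ have the same value and gradient.

We claim that $\psi_k\le\psi$ on $\{|t|\le1\}$. If $d(z,z^k)\ge\varrho$, this follows from the choice of $\varrho$. Otherwise $|z_1-z_1^k|\le z_2^k\sinh\varrho\le\frac12\Lambda\varphi(z_1^k)$. Since $|\varphi'|\le1/\Lambda$, we then have $\varphi\ge\varphi(z_1^k)/2$ between $z_1$ and $z_1^k$. Hence $|r(z)-r(z^k)|\le\Lambda$ and $\vartheta_{r(z^k)}(z)=\vartheta(z)$, which proves the claim.

Now take the usual Lipschitz envelopes and their supremum:
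\[
\phi_k(x)=\inf_{x'}\{\psi_k(x')+L_kd(x,x')\},\qquad\phi=\sup_k\phi_k .
\]
Each $\phi_k$ is convex because $d$ is jointly convex. We have $0\le\phi_k\le\psi_k$, and \eqref{eq:sub} gives $\phi_k(x^k)=\psi_k(x^k)$. The nonempty set $\partial\phi_k(x^k)$ is therefore contained in $\partial\psi_k(x^k)=\{\grad\psi(x^k)\}$. By the claim, $\phi(x^k)=\phi_k(x^k)$, so this vector is also a subgradient of $\phi$.

Finally, let $D=d(x,o)$. Since $\psi_k(o)=0$, $d(z,o)\le D$ and $|y|\le e^D$,
\[
\phi_k(x)\le L_kD,\qquad \phi_k(x)\le\psi_k(x)\le Ce^{4D-(2\delta/3)d(z^k,o)} .
\]
Use the first bound when $d(z^k,o)\le6D/\delta$ and the second otherwise. This shows that $\phi$ is finite and has order $p$. The first bound also gives $\phi(o)=0$.
\end{proof}

\section{Subgradient Method}\label{sec:method}

From now on $\sec_M\ge-\kappa^2$ with $\kappa>0$, and $f\colon M\to\R$ is convex. We allow $f^*=-\infty$ and $S=\arg\min f=\emptyset$. Sublevel sets are denoted by $[f\le a]$.

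\subsection{Method}

Let $\{\lambda_k\}$ be positive numbers satisfying \eqref{eq:steps}.

\medskip
\noindent\textbf{Subgradient Method (SM)}\\
\textbf{Step 0:} Take $x^0\in M$ and $k=0$.\\
\textbf{Step 1:} Select any $g^k\in\partial f(x^k)$. If $g^k=0$, stop.\\
\textbf{Step 2:} Set $x^{k+1}=\exp_{x^k}(-\lambda_kg^k/\|g^k\|)$, increase $k$ by one and go to Step 1.
\medskip

The method can stop only at a minimizer, so we analyze infinite runs. For such a run put
\[
\tau_k=\frac{\lambda_k}{\|g^k\|},\qquad u_k=\lambda_k\max\{\|g^k\|,\|g^{k+1}\|\}.
\]

\subsection{Convergence analysis}

Proposition \ref{prop:cos}(i) and \eqref{eq:sub} give, for every $z\in M$,
\begin{equation}\label{eq:basic}
d^2(x^{k+1},z)\le d^2(x^k,z)-2\tau_k\bigl(f(x^k)-f(z)\bigr)+\lambda_k^2\bigl(1+\kappa d(x^k,z)\bigr).
\end{equation}
The definitions and \eqref{eq:sub} at $x^{k+1}$ give
\begin{equation}\label{eq:u}
\lambda_k^2\le\tau_ku_k,\qquad f(x^{k+1})\le f(x^k)+u_k .
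\end{equation}
We first bound how fast the iterates can drift away.

\begin{lemma}\label{lem:drift}
For every $a>f^*$ we have $d(x^k,[f\le a])=O(Q_k)$. If some $z$ satisfies $f(z)\le f(x^k)$ for all large $k$, then $d(x^k,z)=O(Q_k)$. If in addition $f$ has order $p$, then
\begin{equation}\label{eq:up}
\|g^k\|=O(Q_k^{p-1}),\qquad u_k=O(\lambda_kQ_k^{p-1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be $[f\le a]$ or $\{z\}$, let $D_k=\max\{d(x^k,E),1/\kappa,\sup_j\lambda_j\}$, and let $k$ be large. If $x^k\in E$, then $D_{k+1}=D_k$. Otherwise apply \eqref{eq:basic} to the point of $E$ nearest to $x^k$:
\[
d^2(x^{k+1},E)\le D_k^2+2\kappa D_k\lambda_k^2\le(D_k+\kappa\lambda_k^2)^2 .
\]
In both cases $D_{k+1}\le D_k+\kappa\lambda_k^2$, so $D_k=O(Q_k)$. Lemma \ref{lem:growth} and $Q_{k+1}=O(Q_k)$ give \eqref{eq:up}.
\end{proof}

The next lemma bounds the duration of an excursion above a level.

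\begin{lemma}\label{lem:exc}
Let $d(x^m,z)\le D$ and $\eps>0$. Suppose that
\begin{equation}\label{eq:exc}
f(x^j)\ge f(z)+\eps,\qquad u_j(1+\kappa D)\le\eps
\end{equation}
for $m\le j<k$. Then $\sum_{j=m}^{k-1}\tau_j\le D^2/\eps$. Moreover, \eqref{eq:exc} cannot hold for all $j\ge m$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, \eqref{eq:u} and induction, $d(x^j,z)\le D$ and $d^2(x^{j+1},z)\le d^2(x^j,z)-\eps\tau_j$. Summing gives the bound. If \eqref{eq:exc} held for all $j\ge m$, the iterates and subgradients would be bounded. Then \eqref{eq:steps} would give $\sum\tau_j=\infty$, contradicting the bound.
\end{proof}

Our main estimate controls the increase of $f$ between two iterations. Although the error in \eqref{eq:basic} grows with the distance, no distance appears in it.

\begin{proposition}\label{prop:descent}
Let $m\le k$, suppose that $\kappa\lambda_j\le1$ for $m\le j<k$, and put $T_j=\sum_{l=j}^{k-1}\tau_l$. Then
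\[
f(x^k)\le f(x^m)+2\sum_{j=m}^{k-1}\frac{\tau_ju_j}{T_j}+\frac{\kappa^2}{8}\sum_{j=m}^{k-1}\tau_ju_j^2 .
\]
\end{proposition}

\begin{proof}
From \eqref{eq:basic}, \eqref{eq:u} and $d(x^j,z)\le d(x^{j+1},z)+\lambda_j$ we obtain
\begin{equation}\label{eq:shift}
\begin{split}
d^2(x^{j+1},z)\le{}& d^2(x^j,z)-2\tau_j\bigl(f(x^{j+1})-f(z)\bigr)\\
&+\tau_ju_j\bigl(4+\kappa d(x^{j+1},z)\bigr).
\end{split}
\end{equation}
Following the idea of \cite{ZG}, we let the reference point move. Put $z^m=x^m$ and $v_m=0$. For $m\le j<k$, let $z^{j+1}$ lie at the fraction $\tau_j/T_j$ of the segment from $z^j$ to $x^{j+1}$, and let $v_{j+1}=d(x^{j+1},z^j)/T_j$. Then $d(x^j,z^j)=T_jv_j$ for $m\le j\le k$. In particular $z^k=x^k$, since $T_k=0$. By convexity,
\[
f(z^{j+1})-f(z^j)\le\frac{\tau_j}{T_j}\bigl(f(x^{j+1})-f(z^j)\bigr).
\]
Take $z=z^j$ in \eqref{eq:shift} and divide by $T_j=T_{j+1}+\tau_j$. For $\Psi_j=T_jv_j^2+2f(z^j)$ this gives
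\[
\Psi_{j+1}-\Psi_j\le\frac{4\tau_ju_j}{T_j}+\tau_j\bigl(\kappa u_jv_{j+1}-v_{j+1}^2\bigr)
\le\frac{4\tau_ju_j}{T_j}+\frac{\kappa^2}{4}\tau_ju_j^2 .
\]
Sum over $j$, using $\Psi_m=2f(x^m)$ and $\Psi_k=2f(x^k)$.
\end{proof}

We can now prove the general criterion. It assumes nothing about $S$ or the growth of $f$.

\begin{theorem}\label{thm:criterion}
Let $\rho_k=\min\{Q_k,\,1+\max_{j\le k}d(x^j,x^0)\}$. If
\[
u_k\bigl(\rho_k+\log^2\lambda_k\bigr)\to0,
\]
then $f(x^k)\to f^*$.
\end{theorem}

\begin{proof}
Fix $a>f^*$ and $\eps>0$. The sequence $\rho_k\ge1$ is nondecreasing. By Lemma \ref{lem:drift} and the triangle inequality, there is $A\ge1$ such that $d(x^m,[f\le a])\le A\rho_m$ for all $m$. Put
\[
\eta_m=\sup_{j\ge m}u_j(\rho_j+\log^2\lambda_j),
\]
so that $\eta_m\to0$. For large $m$ and all $j\ge m$ we have $u_j(1+\kappa A\rho_m)\le\eps$, $u_j\le1$ and $\kappa\lambda_j\le1$. Apply Lemma \ref{lem:exc} with $D=A\rho_m$ and with $z$ the point of $[f\le a]$ nearest to $x^m$. It shows that $f(x^j)<a+\eps$ for infinitely many $j$.

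For large $k$, let $m-1$ be the last such index below $k$. Then $m\to\infty$ with $k$, and $f(x^m)\le a+\eps+u_{m-1}$. In the notation of Proposition \ref{prop:descent}, Lemma \ref{lem:exc} gives $T_m\le A^2\rho_m^2/\eps$. Consequently
\[
\sum_{j=m}^{k-1}\tau_ju_j^2\le T_m\,\eta_m^2/\rho_m^2\le A^2\eta_m^2/\eps .
\]
To bound the other sum, let $m\le j<k$. If $T_j\ge1$, the bound on $T_m$ gives $1+\log^2T_j\le C\rho_j$, where $C\ge4$ depends only on $A$ and $\eps$. If $T_j<1$, then $\lambda_j^2\le\tau_ju_j\le T_j$ gives $\log^2T_j\le4\log^2\lambda_j$. In both cases $u_j(1+\log^2T_j)\le C\eta_m$. Since $T(1+\log^2T)$ is increasing in $T$,
\[
\sum_{j=m}^{k-1}\frac{\tau_ju_j}{T_j}\le C\eta_m\int_0^\infty\frac{dT}{T(1+\log^2T)}=\pi C\eta_m .
\]
Proposition \ref{prop:descent} now gives $\limsup f(x^k)\le a+\eps$. Let $a\downarrow f^*$ and $\eps\downarrow0$.
\end{proof}

The first consequence is the case treated in \cite[Theorems 3.4 and 3.5]{BCLM}, which we need below.

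\begin{corollary}\label{cor:bounded}
If an infinite run is bounded, then $S\ne\emptyset$, $d(x^k,S)\to0$ and $\operatorname{int}S=\emptyset$.
\end{corollary}

\begin{proof}
Here $\rho_k=O(1)$ and $u_k=O(\lambda_k)$, so $f(x^k)\to f^*$. Every cluster point therefore lies in $S$, which proves the first two assertions.

Suppose that $z\in\operatorname{int}S$, and put $w^k=\exp_{x^k}^{-1}z$ and $n^k=g^k/\|g^k\|$. The exponential map is uniformly continuous on compact subsets of $TM$, so there is $c>0$ with $\exp_{x^k}(w^k+cn^k)\in S$ for all $k$. By \eqref{eq:sub}, $\langle n^k,w^k\rangle\le-c$. Proposition \ref{prop:cos}(i) then gives $d^2(x^{k+1},z)\le d^2(x^k,z)-2c\lambda_k+O(\lambda_k^2)$, contradicting \eqref{eq:steps}.
\end{proof}

\begin{remark}
The square-summable case of \cite{BCLM,FLP,Wang} is included. If $S\neq\emptyset$ and $Q_k$ is bounded, Lemma \ref{lem:drift} and Corollary \ref{cor:bounded} give a cluster point $z\in S$. Then $d^2(x^{k+1},z)\le d^2(x^k,z)+O(\lambda_k^2)$, so $x^k\to z$.
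\end{remark}

The next theorem is our main result. Its hypotheses concern only $f$ and the steps.

\begin{theorem}\label{thm:main}
Let $f$ have order $p\ge1$.
\begin{itemize}
\item[(i)] Suppose that $S\neq\emptyset$ or $p=1$. If $\lambda_kQ_k^p\to0$, then $f(x^k)\to f^*$. This applies whenever $\lambda_k=o(k^{-p/(2p+1)})$.
\item[(ii)] Suppose that $S$ is nonempty and bounded. If $\lambda_kQ_k^{p-1}\to0$, then $d(x^k,S)\to0$, and the method is finite if $\operatorname{int}S\neq\emptyset$. This applies whenever $\lambda_k=o(k^{-(p-1)/(2p-1)})$.
\end{itemize}
\end{theorem}

\begin{proof}
The estimates \eqref{eq:up} hold by Lemma \ref{lem:drift} if $S\ne\emptyset$, and by Lemma \ref{lem:growth} if $p=1$.

For (i), we have $u_k\rho_k=O(\lambda_kQ_k^p)$ and
\[
u_k\log^2\lambda_k=O\bigl((\lambda_kQ_k^p)^{1-1/p}\,\lambda_k^{1/p}\log^2\lambda_k\bigr).
\]
Both tend to zero, so Theorem \ref{thm:criterion} applies.

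For (ii), we have $u_k\to0$. Fix $z\in S$ and $R\ge1$ such that $S$ lies in the open ball of radius $R$ about $z$. By compactness of the boundary sphere and convexity, there is $c>0$ with $f(x)-f^*\ge c\,d(x,z)$ whenever $d(x,z)\ge R$. Once $(1+\kappa)u_k\le2c$, \eqref{eq:basic} and \eqref{eq:u} show that $d(x^k,z)\ge R$ implies $d(x^{k+1},z)\le d(x^k,z)$. The steps are bounded, so the run is bounded and Corollary \ref{cor:bounded} applies.

Finally, the two stated decay rates give $Q_k=O(k^{1/(2p+1)})$ and $Q_k=O(k^{1/(2p-1)})$, respectively, and so imply the corresponding hypotheses.
\end{proof}

Under a negative upper curvature bound, the best value found converges for a larger class of steps.

\begin{theorem}\label{thm:pinched}
Assume also that $\sup\sec_M<0$. If $f$ has order $p$ and $\lambda_kQ_k^{p-1}\log k\to0$, then $\liminf f(x^k)=f^*$.
\end{theorem}

\begin{proof}
After rescaling, $\sec_M\le-1$. Suppose that $f(x^k)\ge a+\eps$ for all large $k$, where $a>f^*$ and $\eps>0$. Then \eqref{eq:up} holds, so $u_k\log k\to0$. Let $z^k$ be the point of $[f\le a]$ nearest to $x^k$, and let $D_k=d(x^k,z^k)$.

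We first note that $D_k/\log k\to\infty$. Otherwise $D_m\le A\log m$ for some $A$ and infinitely many $m$. For a large such $m$, \eqref{eq:exc} would hold for all $j\ge m$ with $z=z^m$ and $D=D_m$, contrary to Lemma \ref{lem:exc}.

Next we show that $\{z^k\}$ is bounded. For large $k$ put $B=d(x^{k+1},z^k)\ge D_k-\lambda_k$ and $\ell=d(z^k,z^{k+1})$, and let $\alpha_k$ be the angle at $z^k$ between $x^k$ and $x^{k+1}$. Proposition \ref{prop:cos}(ii) gives
\[
\cosh\lambda_k\ge\sinh D_k\sinh B\,(1-\cos\alpha_k).
\]
Thus $\alpha_k=O(e^{-D_k})$, which is summable. If $\ell>0$, the triangle $z^kz^{k+1}x^{k+1}$ has angle at least $\pi/2$ at $z^{k+1}$ and at least $\pi/2-\alpha_k$ at $z^k$. Hence
\[
\cosh B\ge\cosh\ell\cosh D_{k+1},\qquad
\cosh D_{k+1}\ge\cosh B\,(\cosh\ell-\alpha_k\sinh\ell).
\]
Together these give $\tanh\ell\le\alpha_k$. Therefore $\sum d(z^k,z^{k+1})<\infty$.

Let $w^k$ be the point at distance $1$ from $z^k$ on the segment to $x^k$. These points are bounded and lie at distance $1$ from $[f\le a]$. By compactness, $f(w^k)\ge a+c$ for some $c>0$, and convexity gives $f(x^k)\ge a+cD_k$. By \eqref{eq:basic} and \eqref{eq:u},
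\[
D_{k+1}^2\le D_k^2-\tau_k\bigl(2cD_k-u_k(1+\kappa D_k)\bigr)\le D_k^2
\]
for all large $k$. This contradicts $D_k\to\infty$.
\end{proof}

We end the analysis with a rate for the last iterate.

\begin{theorem}\label{thm:rate}
Let $f$ have order $p$, let $S\neq\emptyset$, and let $\lambda_k\asymp k^{-\gamma}$ with $0<\gamma<1/2$. Then
\[
f(x^k)-f^*=O\bigl(k^{p-(2p+1)\gamma}\bigr).
\]
\end{theorem}

\begin{proof}
Fix $z\in S$ and let $k$ be large. By Lemma \ref{lem:drift}, for $k/2\le j\le k$ we have $d(x^j,z)\le D$, $u_j\le u$ and $\tau_j\ge\tau$, where
\[
D\asymp Q_k\asymp k\lambda_k^2,\qquad u\asymp\lambda_kQ_k^{p-1},\qquad\tau\asymp\lambda_kQ_k^{1-p}.
\]
Put $\eps=u(1+\kappa D)+4D^2/(k\tau)$. Then $\eps\asymp\lambda_kQ_k^p\asymp k^{p-(2p+1)\gamma}$ and $D^2/\eps\le k\tau/4$. By Lemma \ref{lem:exc}, some $j\in[k/2,k)$ satisfies $f(x^j)<f^*+\eps$. Let $m-1$ be the last one. If $m=k$, we conclude by \eqref{eq:u}. Otherwise Lemma \ref{lem:exc} gives $T_m\le D^2/\eps\le k\tau$, and so
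\[
\sum_{j=m}^{k-1}\frac{\tau_j}{T_j}\le1+\log\frac{T_m}{\tau_{k-1}}\le1+\log k,\qquad
\kappa^2\sum_{j=m}^{k-1}\tau_ju_j^2\le\frac{(\kappa uD)^2}{\eps}\le\eps .
\]
Proposition \ref{prop:descent} and \eqref{eq:u} yield $f(x^k)-f^*\le\frac98\eps+u(3+2\log k)$. This is $O(\eps)$ because $\log k=O(Q_k)$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

We return to the notation of Section \ref{sec:pre}. In our examples the coordinate $y$ circulates near the vertices of a triangle with side $\lambda_k$. As with a screw, the factor $e^{i\beta\vartheta}$ converts this rotation into a displacement of $z$ of order $\lambda_k^2$ along $\grad\vartheta$.

Put $v_*=e^{i\pi/6}/\sqrt3$ and $b=\beta/(2\sqrt3)$. For a neighborhood $V$ of $v_*$, let
\[
\Omega_k=\bigl\{(z,y):\ |t(z)|\le1,\ \ \tfrac1{10}bQ_k\le r(z)\le8bQ_k,\ \ e^{i\beta\vartheta(z)}y\in\lambda_k\omega^kV\bigr\}.
\]
We write $\Delta$ for the increment of a quantity in one step.

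\begin{lemma}\label{lem:step}
Fix a profile and $\mu>0$. Suppose that $\lambda_{k+1}/\lambda_k\to1$ and $Q_k\to\infty$. There are a compact neighborhood $V$ of $v_*$ and $\eps_1>0$ such that the following holds for all large $k$. The function $\psi$ is differentiable at each $x=(z,y)\in\Omega_k$. If
\[
g=\grad\psi(x)+\tilde g,\qquad\|\tilde g\|\le\eps_1W(z)\lambda_k^2,
\]
then $\frac12W(z)\lambda_k\le\|g\|\le2W(z)\lambda_k$, the point $x^+=\exp_x(-\lambda_kg/\|g\|)$ lies in $\Omega_{k+1}$, and $\frac1{10}b\lambda_k^2\le\Delta r\le8b\lambda_k^2$. The same holds on $\HH^4\times\R$, with $\Omega_k\times\R$ in place of $\Omega_k$.
\end{lemma}

\begin{proof}
Direct computation gives
\[
q(v_*)=\tfrac14,\qquad q(\omega v_*)=\tfrac{11}{48},\qquad q(\omega^2v_*)=\tfrac16,\qquad\nabla q(v_*)=(1,0).
\]
So $P=q$ is smooth near $v_*$. Consider
\[
n(v)=\nabla q(v)/|\nabla q(v)|,\qquad\Phi(v)=\omega^{-1}(v-n(v)).
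\]
Since $v_*-1=\omega v_*$, the point $v_*$ is fixed by $\Phi$. Moreover,
\[
Dn(v_*)\xi=i(\xi_2-\xi_1/\sqrt3),\qquad D\Phi(v_*)\xi=-2i\xi_1/\sqrt3 .
\]
For the norm $4|\xi_1|+|\xi_2|$, the operator $D\Phi(v_*)$ has norm less than $1/3$. Take $V$ to be a small closed ball about $v_*$ in this norm. Then $\Phi$ maps $V$ into the concentric ball of half the radius.

Write $\lambda=\lambda_k$ and $y=\lambda e^{-i\beta\vartheta}\omega^kv$ with $v\in V$. Since $P(\omega\,\cdot)=P$, the function $\psi$ is differentiable at $x$. Its partial gradients, in $\mathbb C$ and in $\HH^2$, are
\begin{align*}
\nabla_y\psi&=W\lambda\,e^{-i\beta\vartheta}\omega^k\nabla q(v),\\
\nabla_z\psi&=W\lambda^2\bigl(q(v)\grad\log W+\beta\langle\nabla q(v),iv\rangle\grad\vartheta\bigr).
\end{align*}
Note that $\beta\langle\nabla q(v_*),iv_*\rangle=-b$, and that $\grad\log W\to0$ uniformly on $\Omega_k$.

Along the step, $|y|=O(\lambda)$. There the metric \eqref{eq:metric} is block diagonal and within a factor $1+O(\lambda^2)$ of the product metric. Hence
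\[
\|g\|=W\lambda|\nabla q(v)|(1+O(\lambda)),
\]
which gives the bounds on $\|g\|$. By \eqref{eq:geo}, $z$ moves along a geodesic with $\varsigma^2\|z'\|$ constant, and
\[
y^+=y-\lambda e^{-i\beta\vartheta}\omega^kn(v)+O(\lambda^2),\qquad
z^+=\exp_z\bigl(b\lambda^2(\grad\vartheta+E)\bigr).
\]
Here $\|E\|\le1/100$, provided that $V$ and $\eps_1$ are small and $k$ is large. In particular $\Delta\vartheta=O(\lambda^2)$, so
\[
\frac{e^{i\beta\vartheta(z^+)}y^+}{\lambda_{k+1}\omega^{k+1}}=\Phi(v)+o(1)\in V .
\]
By \eqref{eq:rt},
\[
dr(\grad\vartheta)=e^{2t}(1+2t\varphi'),\qquad
dt(\grad\vartheta)=-2t-\varphi'e^{2t}(1+2t\varphi').
\]
Since $|t|\le1$ and $|\varphi'|\le1/100$, for large $k$ we obtain
\[
\tfrac1{10}b\lambda^2\le\Delta r\le8b\lambda^2,\qquad|\Delta t+2b\lambda^2t|\le\tfrac1{10}b\lambda^2 .
\]
These inequalities preserve the remaining conditions defining $\Omega_k$. On $\HH^4\times\R$, the extra component of $g$ is $O(W\lambda^2)$ and is absorbed by the same error terms.
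\end{proof}

In the next theorem each run starts at a sufficiently large index $k_0$. This amounts to shifting the sequence of steps.

\begin{theorem}\label{thm:sharp}
Let $p\ge1$. In each case below there are a convex function $f$ of order $p$, with $S\neq\emptyset$ and $f^*=0$, and an infinite run of SM with the stated behavior.
\begin{itemize}
\item[(i)] On $\HH^4$, for $\lambda_k=k^{-\gamma}$ with $0<\gamma\le\frac{p-1}{2p-1}$: $f(x^k)\to\infty$. The set $S$ can be a point, or compact with nonempty interior.
\item[(ii)] On $\HH^4$, for $\lambda_k=k^{-\gamma}$ with $\frac{p-1}{2p-1}<\gamma<\frac12$: $d(x^k,o)\to\infty$ and
\[
\limsup_{k\to\infty}\frac{f(x^k)}{k^{p-(2p+1)\gamma}}>0 .
\]
\item[(iii)] On $\HH^4$, for $p=1$ and $\lambda_k=1/\log k$: $\liminf f(x^k)>0$.
\item[(iv)] On $\HH^4\times\R$, for $\lambda_k=k^{-\gamma}$ with $\frac{p-1}{2p-1}<\gamma<\frac p{2p+1}$: $f(x^k)\to\infty$.
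\end{itemize}
\end{theorem}

\begin{proof}
\emph{The profiles.} For (i) and (ii), let $a_m=e^{2^m}$ and $l_m=(a_{m+1}-a_m)/\pi$ for $m\ge1$. Define
\[
\Sigma(\xi)=l_m^2\sin^2\bigl((\xi-a_m)/l_m\bigr)\quad\text{on }[a_m,a_{m+1}],
\]
and $\Sigma(\xi)=(\xi-a_1)^2$ for $\xi\le a_1$. This function is $C^2$, with $|\Sigma'|\le2\sqrt\Sigma$ and $|\Sigma''|\le2$. So $\varphi=\eps_0\sqrt{1+\Sigma}$ is a profile, and $\varphi(\xi)\asymp1+\min_m|\xi-a_m|$. The integral of $1/\varphi$ over $[a_m,a_{m+1}]$ has order $2^m$. Hence $r\asymp\log z_1$ for large $z_1$.

For (iii) take $\varphi=1$, so that $r=z_1$. For (iv) take $\varphi(\xi)=\eps_0\sqrt{1+\xi^2}$, so that $\eps_0r=\operatorname{arsinh}z_1$.

In every case $c\le z_2\le Cz_1$ on $\Omega_k$ for large $k$. The formula $\cosh d(z,o)=(1+|z|^2)/(2z_2)$ then gives $d(z,o)\asymp\log z_1$. Put $\sigma=1$ in (iii) and $\sigma=\gamma/(1-2\gamma)$ otherwise. Since $r\asymp Q_k$ on $\Omega_k$, we have $\lambda_k\asymp d(z,o)^{-\sigma}$ there. With $\mu=p-1+\sigma$ and $\theta=\sigma+1-p$, it follows that
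\begin{equation}\label{eq:scales}
W\lambda_k\asymp d(z,o)^{p-1},\qquad W\lambda_k^2\asymp d(z,o)^{-\theta}\qquad\text{on }\Omega_k .
\end{equation}

\emph{The construction.} Let $h\ge0$ be convex and Lipschitz, with $h(o)=0$. Suppose that its subgradients on $\Omega_k$ have norm $O(d(z,o)^{-\theta})$. Take $c>0$ small and $k_0$ large. Start in $\Omega_{k_0}$ and iterate the step of Lemma \ref{lem:step} with $\tilde g\in c\,\partial h(x^k)$. By \eqref{eq:scales}, the lemma applies at every step, so $x^k\in\Omega_k$ for all $k\ge k_0$. The lemma with $\tilde g=0$ also gives $\|\grad\psi(x^k)\|=O(d(z^k,o)^{p-1})$.

Let $\phi$ be given by Proposition \ref{prop:extend}. Then $\{x^k\}$ is a run of SM for $f=\phi+ch$. This function is convex of order $p$, with $f\ge ch\ge0$ and $f(o)=0$. Also $d(x^k,o)\to\infty$. It remains to choose $h$.

\emph{Case (i).} Here $\theta\le0$, so we may take $h=d(\cdot,o)$. Then $S=\{o\}$ and $f(x^k)\to\infty$. A tail of this run is also a run for $\max\{f-1,0\}$, whose solution set is compact and has nonempty interior.

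\emph{Cases (ii) and (iii).} Here $\theta>0$. For real $a\ge e$, the semicircle $|z-a|=a/2$ is a geodesic of $\HH^2$. So $H_a=\{(z,y):|z-a|\ge a/2\}$ is a half-space of $\HH^4$, and it contains $o$. Put
\[
h=\sup_{a\in\mathcal A}\,(\log a)^{-\theta}d(\cdot,H_a),
\]
where $\mathcal A=\{a_m:m\ge1\}$ in (ii) and $\mathcal A=[e,\infty)$ in (iii). This function is convex and $1$-Lipschitz. Near a point with large $z_1$, all terms with $a<z_1/2$ vanish. The subgradients there have norm $O((\log z_1)^{-\theta})$, as required.

If $a\in\mathcal A$ is large and $|z-a|=O(1)$, then $z$ lies at distance at least $\log a-O(1)$ from the semicircle. Since $x\mapsto z$ is $1$-Lipschitz,
\begin{equation}\label{eq:high}
h(z,y)\ge\tfrac12(\log a)^{1-\theta}.
\end{equation}
In (iii) we have $\theta=1$, and \eqref{eq:high} applies to every late iterate with $a=z_1^k$. This proves (iii).

In (ii), $r(z^k)\to\infty$ with increments tending to zero. So for each large $m$ some iterate satisfies $|\int_{a_m}^{z_1^k}d\xi/\varphi|\le1$. Since $\varphi(\xi)\le\eps_0(1+|\xi-a_m|)$ and $|t|\le1$, this forces $|z^k-a_m|=O(1)$. For these iterates $\log a_m\asymp r(z^k)\asymp k^{1-2\gamma}$. Now (ii) follows from \eqref{eq:high} and the identity $(1-2\gamma)(1-\theta)=p-(2p+1)\gamma$.

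\emph{Case (iv).} Here $0<\theta<1$, and $d(x,o)=\eps_0r+O(1)$ on $\Omega_k$. Choose $a\ge2$ so large that $\nu=1-\theta/(a-1)$ exceeds $\theta$. For $0<\eta\le\eps_0$ and $(x,s)\in\HH^4\times\R$, put
\[
h(x,s)=\Bigl(\max\{\eta\,d(x,o)/\eps_0-s,0\}^a+|s|^a\Bigr)^{1/a}-s .
\]
This function is convex, Lipschitz and nonnegative, and $h(o,0)=0$. We use $\tilde g=\grad h$, and must show that this vector stays small along the run.

Let $\ell=(\eta r-s)/(\eta r^\nu)$, and suppose that $x\in\Omega_k$ and that $\ell$ lies in a fixed compact subset of $(0,\infty)$. Then $s\sim\eta r$ and $h=s((1+\xi^a)^{1/a}-1)$, where $\xi=\eta\,d(x,o)/(\eps_0s)-1\sim\ell r^{\nu-1}\to0$. Hence, as $k\to\infty$,
\begin{equation}\label{eq:lag}
h\asymp r^{\nu-\theta},\qquad-\partial_sh\sim\ell^{a-1}r^{-\theta},\qquad\|\grad h\|\le2\ell^{a-1}r^{-\theta}.
\end{equation}
By \eqref{eq:scales} and $\Delta s=-\lambda_k\partial_sh/\|g\|$, there is $K\ge1$, independent of $\eta$ and of the compact set, with the following property. If $\ell^{a-1}\le1/K$ and $k$ is large, then Lemma \ref{lem:step} applies and
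\[
K^{-1}\ell^{a-1}\le\Delta s/\Delta r\le K\ell^{a-1}.
\]
Fix $\eta=\min\{\eps_0,1/(4K^2)\}$, and consider the range $\eta/(4K)\le\ell^{a-1}\le4K\eta$. In this range,
\[
\eta\,(r+\Delta r)^\nu\Delta\ell=\eta\Delta r-\Delta s-\eta\ell\,\Delta(r^\nu)
=\bigl(\eta-\Delta s/\Delta r+o(1)\bigr)\Delta r .
\]
Thus $\Delta\ell\to0$. For large $k$, it is positive if $\ell^{a-1}\le\eta/(2K)$ and negative if $\ell^{a-1}\ge2K\eta$. The range is therefore invariant for large $k$. Start in it, with $x^{k_0}\in\Omega_{k_0}$. As before, Proposition \ref{prop:extend} makes the resulting sequence a run of SM for $f(x,s)=\phi(x)+h(x,s)$. By \eqref{eq:lag}, its values tend to infinity.
\end{proof}

\begin{remark}
Items (i) and (ii) show that both exponents in Theorem \ref{thm:main} are exact, with failure at the endpoints (for the second exponent, when $p>1$). Item (ii) matches Theorem \ref{thm:rate}. It also shows that Theorem \ref{thm:main}(i) covers runs with no cluster point, so its conclusion cannot be strengthened to convergence of the iterates. Items (iii) and (iv) show that Theorem \ref{thm:pinched} needs both the logarithm and the upper curvature bound.
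\end{remark}

\section{Conclusions}\label{sec:con}

For objectives of order $p$ and steps $\lambda_k\asymp k^{-\gamma}$, $0<\gamma\le1$, the condition $\gamma>1/2$ can be replaced by $\gamma>p/(2p+1)$ for convergence of the values. It can be replaced by $\gamma>(p-1)/(2p-1)$ for convergence to a bounded solution set. The thresholds are $1/3$ and $0$ for Lipschitz objectives, and $2/5$ and $1/3$ for objectives of quadratic growth. None of them can be lowered on the class of Hadamard manifolds with lower bounded curvature.

Two questions remain. Our examples use dimension at least four, and we do not know the thresholds in dimensions two and three. Also, at $\gamma=p/(2p+1)$ with $S\neq\emptyset$, the values are bounded but need not converge to $f^*$. Their lower limit equals $f^*$ under a negative upper curvature bound, and we do not know whether this persists without it.

\end{document}
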